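\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}

\title{Sparse Sampling of Diagonal-Core Tensors Beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of Kronecker-structured samplers for tensors of order $R$ with a diagonal core. The greedy method of Ortiz-Jim\'enez \emph{et al.} attains half of the largest possible reduction of the frame potential. General coverage algorithms attain the fraction $1-(1-\frac1{2R})^{2R}$. For every $R\ge2$ we raise this fraction to $1-(1-\frac1R)^R-\frac1{9R^2}-\varepsilon$. When the factor matrices have no zero entries, the sensor budget can be moved between domains, and we use this to increase the gain over $1-1/e$ from order $R^{-1}$ to order $R^{-2/3}$. For positive factors we obtain a gain of order $R^{-1/2}$, together with Unique Games hardness of the same order. All algorithms run in time polynomial in the size of the factor matrices.
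\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, frame potential, Khatri-Rao product, sparse sampling, tensors
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{signal} received by a rectangular antenna array from a few spread-spectrum users is indexed by two spatial coordinates and by time, and each user contributes one rank-one term. Similar sums of rank-one tensors describe spectroscopic and radar data. When the terms are known up to their amplitudes, a small part of the tensor determines the rest. A convenient way to acquire such a part is to place a few sensors in each domain and to record all their combinations.

Ortiz-Jim\'enez, Coutino, Chepuri, and Leus~\cite{ortiz} formulated this design task in terms of the frame potential. They proved that the reduction of the potential caused by discarding sensors is submodular, and deduced that a greedy design achieves at least half of the optimal reduction.

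Submodularity leaves two features of the problem unused. The potential is a positive semidefinite quadratic form in the samples, and each sample involves exactly one sensor per domain. This paper asks: \emph{how much closer to the optimum do these two features allow an efficient design to get?}

\section{Preliminaries}

\subsection{Notation}
Sets are calligraphic, and vectors and matrices are boldface. The Khatri-Rao product is $\odot$. We write $t_+=\max\{t,0\}$ and $x(\mathcal A)=\sum_{v\in\mathcal A}x_v$, and $1[\cdot]$ is an indicator. We also use
\[
f(t)=1-e^{-t},\qquad \rho(\nu)=1-(1-\nu)^{1/\nu},\qquad \rho(0)=1-1/e .
\]
Input matrices have rational real and imaginary parts.

\subsection{Tensors and the frame potential}
A tensor with a diagonal core has the vectorization $(\bU_1\odot\dots\odot\bU_R)\mathbf g$, where the factors $\bU_i\in\mathbb C^{N_i\times K}$ are known and $N_i>K$. The row indices of $\bU_i$ form the $i$th \emph{domain} $\cN_i$. The domains are disjoint, their union is $\cN$, and $N=|\cN|$.

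Each tuple $a\in\cN_1\times\dots\times\cN_R$ indexes a row $\boldsymbol\psi_a$ of the Khatri-Rao product. We also regard $a$ as an $R$-element subset of $\cN$. Keeping the sensors $\cL\subseteq\cN$ keeps the rows with $a\subseteq\cL$, and their frame potential is
\[
P(\cL)=\sum_{a,b\subseteq\cL}w_{ab},\qquad w_{ab}=|\langle\boldsymbol\psi_a,\boldsymbol\psi_b\rangle|^2 .
\]
The matrix $\bW=(w_{ab})$ is entrywise nonnegative. It is also positive semidefinite, being the Hadamard product of a Gram matrix and its conjugate.

For $v\in\cN_i$ put $c^{kl}_v=\overline{\bU_i[v,k]}\,\bU_i[v,l]$. Expanding $w_{ab}$ gives, for any functions $g_i$ on $\cN_i\times\cN_i$,
\begin{equation}\label{eq:factor}
\sum_{a,b}w_{ab}\prod_{i=1}^R g_i(a_i,b_i)
=\sum_{k,l=1}^K\ \prod_{i=1}^R\ \sum_{u,v\in\cN_i}c_u^{kl}\,\overline{c_v^{kl}}\,g_i(u,v).
\end{equation}
The right-hand side takes $\mathcal O(K^2N^2)$ operations to evaluate.

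\section{Problem modeling}

Let $\cS=\cN\setminus\cL$ be the set of discarded sensors. It reduces the frame potential by
\begin{equation}\label{eq:Q}
Q(\cS)=P(\cN)-P(\cN\setminus\cS)=\sum_{a,b}w_{ab}\,1[\cS\cap(a\cup b)\ne\varnothing].
\end{equation}
The design problem of~\cite[Sec.~V]{ortiz} is
\begin{equation}\label{eq:problem}
Q^\star=\max_{\cS\subseteq\cN}Q(\cS)\quad\text{s. to}\quad |\cS|\le B,\quad |\cS\cap\cN_i|\le\beta_i,\ \ i=1,\dots,R .
\end{equation}
Here $B=N-L\ge1$ when $L$ sensors are to be kept. We call the integers $\beta_i$ \emph{quotas} and treat them as part of the input. The constraints define a matroid and $Q$ is monotone, so any solution can be extended to one of maximum size without loss.

In~\cite{ortiz} the quotas come from identifiability conditions and depend on the number of zeros in the factors. If the factors have no zero entries, as in the antenna application of that paper, the quotas are $\beta_j=N_j-K$ for one domain $j$ and $\beta_i=N_i-1$ for the others. This case falls under the following definition.

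\begin{definition}[Shared budget]
Problem~\eqref{eq:problem} has a shared budget if $\beta_i=N_i-1$ for all $i$, except possibly for one index $j$.
\end{definition}

\subsection{Prior art}
Ranieri \emph{et al.}~\cite{ranieri} introduced greedy frame potential reduction for a single domain, and~\cite{ortiz} proved the ratio $1/2$ for~\eqref{eq:problem}. Continuous greedy~\cite{ccpv} gives $1-1/e$ for every monotone submodular function under a matroid constraint. Li, Xu, and Xie~\cite{li} recently adapted that method to tensors with a dense core, with a guarantee that approaches $1-1/e$.

By~\eqref{eq:Q}, $Q$ is a weighted coverage function in which each pair $(a,b)$ can be covered by at most $2R$ sensors. The linear program and pipage rounding of Ageev and Sviridenko~\cite{as} therefore give the ratio
\[
\rho\Big(\frac1{2R}\Big)=1-\frac1e+\frac1{4eR}+\mathcal O(R^{-2}).
\]
This is the best guarantee for~\eqref{eq:problem} that we know to follow directly from published results.

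Partite structure is known to help in related covering problems. Lov\'asz~\cite{lovasz} correlated the rounding across the parts of a hypergraph to find small vertex covers. Caskurlu \emph{et al.}~\cite{caskurlu} obtained the ratio $8/9$ for budgeted coverage in bipartite graphs. These are the closest precedents for Section~\ref{sec:shared}. Our setting has an additional difficulty: a pair $(a,b)$ can contain two sensors of the same domain, and correlated rounding loses value on such pairs.

\subsection{Our contributions}
We improve the diagonal-core guarantee in two settings.
\begin{itemize}
\item \emph{Arbitrary quotas}: For every $R\ge2$ we obtain the ratio $\alpha_R-\varepsilon$, where
\begin{equation}\label{eq:alpha}
\alpha_R=1-\Big(1-\frac1R\Big)^R-\frac1{9R^2}
\end{equation}
(Theorem~\ref{thm:quota}). We have $\alpha_R>\rho(1/(2R))$ for all $R\ge2$; see Table~\ref{tab:ratios}. Under a hypothesis on random constraint satisfaction, the order $1/R$ of the gain over $1-1/e$ is optimal (Proposition~\ref{prop:random}).
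\item \emph{Shared budget}: We obtain $1-1/e+\Omega(R^{-2/3})$ for arbitrary complex factors (Theorem~\ref{thm:shared}) and $1-1/e+\Omega(R^{-1/2})$ for nonnegative factors (Theorem~\ref{thm:nonneg}). For large $R$, the ratio $1-1/e+R^{-1/2}$ is Unique Games hard even for positive factors (Theorem~\ref{thm:hard}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Guaranteed fraction of $Q^\star$ for arbitrary quotas, omitting $\varepsilon$.}
\label{tab:ratios}
\begin{tabular}{lccc}
\toprule
Method & $R=2$ & $R=3$ & $R=4$\\
\midrule
Greedy~\cite{ortiz} & 0.500 & 0.500 & 0.500\\
Continuous greedy~\cite{ccpv} & 0.632 & 0.632 & 0.632\\
Coverage linear program~\cite{as} & 0.683 & 0.665 & 0.656\\
Theorem~\ref{thm:quota} & \textbf{0.722} & \textbf{0.691} & \textbf{0.676}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper outline}
Sections~\ref{sec:quota} and~\ref{sec:shared} give the algorithms for arbitrary quotas and for a shared budget. Section~\ref{sec:limits} gives the hardness results, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

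\section{Sampling with arbitrary quotas}\label{sec:quota}

We solve a concave relaxation of~\eqref{eq:problem} and round its solution. We first recall the rounding tool.

\subsection{Fractional solutions}
The matroid polytope of~\eqref{eq:problem} and the multilinear extension of $Q$ are
\begin{align*}
\cP&=\{\bx\in[0,1]^{\cN}:\ x(\cN)\le B,\ x(\cN_i)\le\beta_i\ \text{for all }i\},\\
\Qh(\bx)&=\sum_{a,b}w_{ab}\Big(1-\prod_{v\in a\cup b}(1-x_v)\Big).
\end{align*}
By~\eqref{eq:factor}, $\Qh$ can be evaluated exactly in polynomial time.

\begin{lemma}[Pipage rounding~\cite{as,ccpv}]\label{lem:pipage}
Given $\bx\in\cP$, one can find in polynomial time a feasible set $\cS$ with $Q(\cS)\ge\Qh(\bx)$.
\end{lemma}

\subsection{Relaxation method}
For a tuple $a$ let $y_a=(1-x(a))_+$, and define
\begin{equation}\label{eq:Phi}
\Phi(\bx)=\sum_{a,b}w_{ab}\,\phi_{ab}(\bx),\qquad
\phi_{ab}(\bx)=\tfrac23\min\{1,x(a\cup b)\}+\tfrac13(1-y_ay_b).
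\end{equation}
The first term is the usual coverage relaxation. The second lowers the value of a pair whose fractional cover is split between $a\setminus b$ and $b\setminus a$. Only such pairs can spread their cover over more than $R$ sensors. Linear and convex quadratic bounds were combined in a similar spirit by Skutella~\cite{skutella} for scheduling.

\subsubsection{Concavity of $\Phi$}
The individual terms $\phi_{ab}$ need not be concave, but their weighted sum is.

\begin{lemma}\label{lem:solve}
The function $\Phi$ is concave and agrees with $Q$ on indicator vectors. For any $\varepsilon>0$, a random point $\bx\in\cP$ with $\E\,\Phi(\bx)\ge(1-\varepsilon)Q^\star$ can be computed in time polynomial in $N$, $K$, and $1/\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:solve}.
\end{proof}

\subsubsection{Near-optimality}
The rounding loss can be bounded one pair at a time.

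\begin{lemma}\label{lem:pair}
For $R\ge2$, all tuples $a,b$, and all $\bx\in[0,1]^{\cN}$,
\[
1-\prod_{v\in a\cup b}(1-x_v)\ \ge\ \alpha_R\,\phi_{ab}(\bx).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:pair}.
\end{proof}

\begin{theorem}\label{thm:quota}
For every $R\ge2$, all quotas, and every $\varepsilon>0$, a randomized algorithm returns a feasible set $\cS$ with
\[
\E\,Q(\cS)\ge(\alpha_R-\varepsilon)\,Q^\star
\]
in time polynomial in $N$, $K$, and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Compute $\bx$ by Lemma~\ref{lem:solve}. Since $w_{ab}\ge0$, Lemma~\ref{lem:pair} gives $\Qh(\bx)\ge\alpha_R\Phi(\bx)$. Now apply Lemma~\ref{lem:pipage}.
\end{proof}

Let $P^\star=P(\cN)-Q^\star$ be the optimal frame potential. A ratio $\alpha$ for $Q$ is equivalent to
\[
\E\,P(\cL)\le P^\star+(1-\alpha)\big(P(\cN)-P^\star\big).
\]
Each of our algorithms therefore also tightens the corresponding bound on the potential, for which~\cite{ortiz} uses $\alpha=1/2$.

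\subsubsection{Computational complexity}
The sum in~\eqref{eq:Phi} has $\prod_iN_i^2$ terms, but it is never formed. The algorithm of Lemma~\ref{lem:solve} takes $\mathcal O(N^2/\varepsilon^2)$ stochastic gradient steps. Each step draws at most $N$ pairs with the help of~\eqref{eq:factor}. The degree of the polynomial running time does not depend on $R$.

\section{Sampling with a shared budget}\label{sec:shared}

The rounding above does worst on pairs whose cover consists of many small values $x_v$. With a shared budget, several domains can pool their small values and give the whole pool to one of them. Sensors of different domains in the pool then never cover the same pair twice.

\subsection{Moving the budget between domains}
Algorithm~\ref{alg:move} implements this idea. Its parameter $\theta$ limits how far a small value may grow.

\begin{algorithm}[t]
\caption{Random transfer of the budget}\label{alg:move}
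\begin{algorithmic}[1]
\Require $\bx\in\cP$, the exceptional domain $j$, and $\theta\in[R^{-1/2},1/8]$
\State Set $h=\lceil\sqrt{\theta R}\rceil$ and $\delta=\theta/(2h)$. Call $v$ \emph{light} if $x_v\le\delta$ and \emph{heavy} otherwise.
\State Let $\ell_i$ be the sum of $x_v$ over the light $v\in\cN_i$, and let $\ell_i'=\ell_i+B/R^2$.
\State Sort the domains $i\ne j$ into classes according to $\lfloor\log_2\ell_i'\rfloor$. Split each class into groups of $h$ domains and at most one smaller group. Domain $j$ forms its own group.
\State Independently in each group, choose one domain $i$, with probability $q_i$ proportional to $\ell_i'$.
\State For light $v\in\cN_i$, set $p_v=x_v/q_i$ if $i$ was chosen and $p_v=0$ otherwise.
\State For heavy $v$, set $p_v=\min\{x_v,1-\theta\}$.
\State \Return the pipage rounding of $\bp/(1+1/R)$.
\end{algorithmic}
\end{algorithm}

One analysis will serve both complex and nonnegative factors. It uses the following notion.

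\begin{definition}[Profile]
A profile is a vector $\boldsymbol\pi\in[0,1]^{\cN}$ with $\pi(\cN_i)\le2$ for all $i$, together with a set of \emph{leading} sensors. Each domain has at most one leading sensor, and each leading sensor has $\pi_v\ge3/4$. Given $\bx$, we write
\[
A=\sum_{v\text{ leading}}\pi_vx_v,\qquad M=\sum_{v\text{ not leading}}\pi_vx_v .
\]
\end{definition}

\begin{lemma}\label{lem:move}
Suppose that the budget is shared and that $R$ exceeds an absolute constant. Then Algorithm~\ref{alg:move} returns a feasible set $\cS$ with $Q(\cS)\ge\Qh(\bp)/(1+1/R)$. Moreover, with $\gamma=\frac18\sqrt{\theta/R}$, every profile satisfies
\begin{equation}\label{eq:move}
1-\E\prod_{v\in\cN}(1-\pi_vp_v)\ \ge\ f\big(A+(1-2\theta)M+\gamma\min\{A,1\}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:move}.
\end{proof}

The transfer thus gains about $\gamma$ and loses about $\theta M$. The relaxation has to account for this loss.

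\subsection{Complex factors}
On the critical pairs, the second term of~\eqref{eq:Phi} lowers the relaxed value by order $M^2$. This offsets the loss up to $\mathcal O(\theta^2)$. Balancing $\theta^2$ against $\gamma$ leads to $\theta$ of order $R^{-1/3}$.

\begin{theorem}\label{thm:shared}
For all sufficiently large $R$ and every instance with a shared budget, a randomized algorithm returns a feasible set $\cS$ with
\[
\E\,Q(\cS)\ge\Big(1-\frac1e+\frac{R^{-2/3}}{250}\Big)Q^\star
\]
in time polynomial in $N$ and $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:shared}.
\end{proof}

\subsection{Nonnegative factors}
For nonnegative factors, each index pair $(k,l)$ in~\eqref{eq:factor} defines a coverage function of its own. This yields a linear program whose value on the critical terms drops linearly in $M$. We can then take $\theta$ constant.

\begin{theorem}\label{thm:nonneg}
For all sufficiently large $R$ and every instance with a shared budget and entrywise nonnegative factors, a randomized algorithm returns a feasible set $\cS$ with
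\[
\E\,Q(\cS)\ge\Big(1-\frac1e+\frac{R^{-1/2}}{700}\Big)Q^\star
\]
in time polynomial in $N$ and $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:nonneg}.
\end{proof}

\subsection{Practical considerations}
Theorems~\ref{thm:shared} and~\ref{thm:nonneg} describe the dependence on $R$. Their constants are small and have not been optimized, and at the orders common in applications Theorem~\ref{thm:quota} is the relevant bound. That theorem also covers the finitely many orders excluded above. Hence the gains $\Omega(R^{-2/3})$ and $\Omega(R^{-1/2})$ hold for all $R\ge2$ with suitable absolute constants.

\section{Limits of approximation}\label{sec:limits}

Problem~\eqref{eq:problem} contains coverage in $R$-partite hypergraphs.

\begin{lemma}\label{lem:embed}
Consider a hypergraph with vertex classes $\mathcal V_1,\dots,\mathcal V_R$ and $K$ distinct edges, each with one vertex per class. Let the edge weights $\omega_a\ge0$ sum to one. For any $\varepsilon>0$ one can construct in polynomial time positive factors of full column rank such that:
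\begin{enumerate}
\item $\cN_i$ consists of $\mathcal V_i$ and $K$ extra rows;
\item for every $\cS$, the value $Q(\cS)$ is within $\varepsilon$ of the weight of the edges that meet $\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bU_i$ be the incidence matrix between $\mathcal V_i$ and the edges, followed by $K$ zero rows. Multiply column $a$ of $\bU_1$ by $\omega_a^{1/4}$. Then $\bW$ is diagonal, with $w_{aa}=\omega_a$ on edges and $w_{aa}=0$ on other tuples. So $Q$ equals the covered weight.

Now replace the fourth roots by nonnegative rationals within $\tau$, add $\tau$ to every entry, and add $\tau\mathbf I$ to the last $K$ rows of each factor. All entries become positive, and the last $K$ rows form an invertible matrix. Each $Q(\cS)$ is a sum of at most $K^2N^{2R}$ monomials of degree $4R$ in the entries. Hence a value $\tau>0$ of polynomial bit length keeps the error below $\varepsilon$.
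\end{proof}

\subsection{Shared budget}
The next theorem uses Khot's Unique Games Conjecture~\cite{khot}, a proof of which is announced in~\cite{ugt}.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For every sufficiently large fixed $R$, it is NP-hard to approximate~\eqref{eq:problem} within $1-1/e+R^{-1/2}$. This holds for positive factors of full column rank, with $\beta_j=N_j-K$ and $\beta_i=N_i-1$ for $i\ne j$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hard}.
\end{proof}

\begin{corollary}
Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For positive factors and the quotas of~\cite{ortiz}, the best ratio achievable in randomized polynomial time is $1-1/e+\Theta(R^{-1/2})$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:nonneg} and~\ref{thm:hard}.
\end{proof}

\subsection{Arbitrary quotas}
There is evidence that the shared budget is needed in Section~\ref{sec:shared}. Fix $R\ge3$ and $q=R-1$. Consider formulas on variables $z_1,\dots,z_n\in\mathbb Z_q$ whose clauses have the form $(z_{v_1}=b_1)\vee\dots\vee(z_{v_R}=b_R)$. A random formula has $\Delta n$ clauses, with all $v_i$ and $b_i$ independent and uniform.

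The \emph{random formula hypothesis} states that, for all constants $\Delta,\varepsilon>0$, no randomized polynomial-time algorithm does both of the following with probability at least $2/3$ for all large $n$:
\begin{itemize}
\item accept any given formula in which a fraction $1-\varepsilon$ of the clauses can be satisfied;
\item reject a random formula.
\end{itemize}
These clauses support a pairwise independent distribution (Appendix~\ref{ap:hard}). The hypothesis is thus a $q$-ary form of the one proposed by Barak, Kindler, and Steurer~\cite{bks}, and the sum-of-squares lower bounds of~\cite{kmow} support it. It is unproved, and we use it only in the next statement.

\begin{proposition}\label{prop:random}
Under the random formula hypothesis, no randomized polynomial-time algorithm for~\eqref{eq:problem} with arbitrary quotas has a constant ratio larger than
\[
s_R=1-\Big(1-\frac1{R-1}\Big)^R=1-\frac1e+\mathcal O(R^{-1}).
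\]
\end{proposition}
\begin{proof}
Let each $\mathcal V_i$ be a copy of $\{1,\dots,n\}\times\mathbb Z_q$. Turn each clause into the edge $((v_i,b_i))_{i=1}^R$ of weight $1/(\Delta n)$, merging repeated edges. Apply Lemma~\ref{lem:embed}, and set $\beta_i=n$ and $B=Rn$. An assignment gives the feasible set that contains the vertices $(v,z_v)$ in every class. This set meets exactly the satisfied clauses.

A fixed feasible set meets each random clause independently with probability at most $s_R$. Take $\Delta\ge Rq/\varepsilon^2$. By Hoeffding's inequality and a union bound over the $2^{Rqn}$ vertex sets, $Q^\star\le s_R+2\varepsilon$ with probability tending to one. For nearly satisfiable formulas, $Q^\star\ge1-2\varepsilon$. If $\varepsilon$ is small, repeated runs of an algorithm with ratio above $s_R$ separate the two cases.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For a diagonal core, positive semidefiniteness of the frame potential improves the coverage guarantee at every order $R\ge2$. A shared budget also changes the rate at which the guarantee tends to $1-1/e$. For positive factors the optimal rate is $R^{-1/2}$, under the stated complexity assumptions. For general complex factors we have only placed it between $R^{-2/3}$ and $R^{-1/2}$. Closing this gap and finding the optimal ratios for small $R$ remain open.

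\appendix

\subsection{Proof of Lemma~\ref{lem:solve}}\label{ap:solve}

If $\bx$ is the indicator vector of $\cS$, then $y_a=1[a\cap\cS=\varnothing]$. Both $\min\{1,x(a\cup b)\}$ and $1-y_ay_b$ then equal the indicator in~\eqref{eq:Q}, so $\Phi(\bx)=Q(\cS)$.

The map $\by\mapsto\by^T\bW\by$ is convex because $\bW$ is positive semidefinite. It is nondecreasing on the nonnegative orthant because $w_{ab}\ge0$. Each $y_a$ is nonnegative and convex in $\bx$, so $\sum_{a,b}w_{ab}y_ay_b$ is convex in $\bx$. Hence $\Phi$ is concave.

Coordinates in a domain with $\beta_i=0$ vanish on $\cP$, and we omit them. Every remaining singleton is feasible, so
\[
d_v:=\sum_{a,b:\ v\in a\cup b}w_{ab}=Q(\{v\})\le Q^\star .
\]
By the chain rule, $\Phi$ has a supergradient whose $v$th entry is $\sum_{a,b:\,v\in a\cup b}w_{ab}\,g_{abv}$, where
\[
g_{abv}=\tfrac23\,1[x(a\cup b)<1]+\tfrac13\,1[v\in a,\ x(a)<1]\,y_b+\tfrac13\,1[v\in b,\ x(b)<1]\,y_a\ \in[0,\tfrac43].
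\]
If $d_v=0$, this entry is zero. Otherwise, draw a pair with $v\in a\cup b$ with probability $w_{ab}/d_v$. This can be done one domain at a time, since~\eqref{eq:factor} gives the total weight of all pairs with prescribed $(a_i,b_i)$ in any set of domains. (Khatri-Rao rows are sampled in a similar way in~\cite{malik}.) The numbers $d_vg_{abv}$ form an unbiased supergradient of norm at most $\frac43\sqrt N\,Q^\star$.

Consider projected stochastic gradient ascent on a convex set of diameter at most $D$, with unbiased supergradients of norm at most $C$. With a suitable constant step, the average of $T$ iterates has expected error at most $CD/\sqrt T$~\cite{njls}. Here we can take $D=\sqrt N$ and $C=\frac43\sqrt N\max_vd_v$, and projection onto $\cP$ is a convex quadratic program. Since $\max_{\cP}\Phi\ge Q^\star$, it suffices to take $T=\lceil2N^2/\varepsilon^2\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{ap:pair}

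\subsubsection{Preliminaries}
Let $H(\nu)=-\log(1-\nu)/\nu=\sum_{k\ge0}\nu^k/(k+1)$. This function is increasing and convex, and $\rho=1-e^{-H}$.

\begin{property}\label{pr:convex}
The function $\rho$ is increasing and convex on $[0,1)$. Moreover, $\rho'(0)=1/(2e)$, $\rho'(1/3)<0.253$, and $\rho'(1/2)=1-\log2$.
\end{property}
\begin{proof}
We have $\rho'=e^{-H}H'$ and $\rho''=e^{-H}(H''-H'^2)$. The coefficient of $\nu^k$ in $H'$ is $\frac{k+1}{k+2}$. In $H'^2$ it is therefore at most $(k+1)\frac{k+1}{k+2}$, while in $H''$ it is $(k+1)\frac{k+2}{k+3}$. So $\rho''\ge0$. The stated values follow from $H'(0)=\frac12$ and $H'(\nu)=\frac1{\nu(1-\nu)}+\frac{\log(1-\nu)}{\nu^2}$.
\end{proof}

In particular, $\rho(1/R)-\rho(1/(2R))\ge1/(4eR)>1/(9R^2)$ for $R\ge2$. Thus $1-1/e<\rho(1/(2R))<\alpha_R<3/4$.

\begin{property}\label{pr:chord}
For $0<\nu\le1/2$ and $0\le X\le1$,
\[
1-(1-\nu X)^{1/\nu}\ge\rho(\nu)X+\tfrac14X(1-X).
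\]
Letting $\nu\to0$ gives $f(X)\ge(1-1/e)X+\frac14X(1-X)$.
\end{property}
\begin{proof}
The left-hand side is $Xg(X)$, where $g(X)=\int_0^1(1-\nu Xu)^{1/\nu-1}du$. The function $g$ is convex because $1/\nu-1\ge1$. Also $g(1)=\rho(\nu)$ and $-g'(1)=1-J(\nu)$, where $J(\nu)=(2-\nu)(1-\nu)^{1/\nu-1}$. In the expansion
\[
\log J(\nu)=\log2-1+\sum_{k\ge1}\Big(\frac1{k(k+1)}-\frac1{k2^k}\Big)\nu^k
\]
every term of the sum is nonnegative, so $J(\nu)\le J(1/2)=3/4$. The tangent to $g$ at $1$ gives the claim.
\end{proof}

\subsubsection{Derivation}
Write $\alpha=\alpha_R$, $\lambda=\alpha/3\in(0.21,0.25)$, $X=x(a\cup b)$, and $\Pi=\prod_{v\in a\cup b}(1-x_v)$. The case $X=0$ is trivial.

We first reduce to $X\le1$. Suppose that $X>1$. If $\Pi\le1-\alpha$, the claim follows from $\phi_{ab}\le1$. Otherwise, consider the segment from $\bx/X$ to $\bx$. On this segment, each partial derivative of $1-\Pi$ with respect to a coordinate in $a\cup b$ exceeds $1-\alpha>1/4$. The first term of $\phi_{ab}$ is constant there. The second term of $\alpha\phi_{ab}$ has one-sided partial derivatives at most $\lambda(y_a+y_b)$, which is at most $1/4$ because $x(a)+x(b)\ge1$. So $1-\Pi-\alpha\phi_{ab}$ increases along the segment, and it suffices to prove the claim at $\bx/X$.

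Now let $0<X\le1$. Put
\[
s=x(a\setminus b),\qquad t=x(b\setminus a),\qquad x_0=x(a\cap b),\qquad r=\sqrt{st}/X\le\tfrac12 .
\]
Then $y_a=1-X+t$ and $y_b=1-X+s$, so $1-y_ay_b=X+(1-X)x_0-st$. We have $x_0\le(1-2r)X$ and $st=r^2X-r^2X(1-X)$. Therefore
\begin{equation}\label{eq:upper}
\alpha\phi_{ab}\le\alpha X+\lambda(1-r)^2X(1-X)-\lambda r^2X\le(\alpha-\lambda r^2)X+\tfrac14X(1-X).
\end{equation}

Next we bound $\Pi$. Choose a unit vector $(\sigma_1,\sigma_2)$ with $\sigma_1s+\sigma_2t=\sqrt{s^2+t^2}$. Consider the vector equal to $1$ on $a\cap b$, to $\sigma_1$ on $a\setminus b$, and to $\sigma_2$ on $b\setminus a$. Its squared norm is $R$, since $|a\setminus b|=|b\setminus a|$. With $\kappa=2-\sqrt2$ and $s+t>0$, we also have
\[
s+t-\sqrt{s^2+t^2}=\frac{2st}{s+t+\sqrt{s^2+t^2}}\le\kappa\sqrt{st},
\]
and the outer inequality is trivial if $s=t=0$. By Cauchy--Schwarz,
\[
\sum_{v\in a\cup b}x_v^2\ge\frac{\big(x_0+\sqrt{s^2+t^2}\big)^2}{R}\ge\nu X^2,\qquad\text{where }\nu=\frac{(1-\kappa r)^2}{R}\le\frac12 .
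\]
Jensen's inequality with weights $x_v/X$ gives $-\log\Pi=\sum_{v\in a\cup b}x_vH(x_v)\ge XH(\nu X)$, that is, $\Pi\le(1-\nu X)^{1/\nu}$. By Property~\ref{pr:chord} and~\eqref{eq:upper}, it remains to show that $\rho(\nu)+\lambda r^2\ge\alpha$.

Let $D=\rho'(1/R)$. Using Property~\ref{pr:convex} and then minimizing over $r$, we get
\[
\rho(\nu)+\lambda r^2\ge\rho\Big(\frac1R\Big)-\frac DR(2\kappa r-\kappa^2r^2)+\lambda r^2
\ge\rho\Big(\frac1R\Big)-\frac1{R^2}\cdot\frac{\kappa^2D^2}{\lambda+\kappa^2D/R}.
\]
For $R=2$ we have $D=1-\log2$ and $\lambda=13/54$, so the last fraction is below $0.0324/0.293<1/9$. For $R\ge3$ we have $D<0.253$ and $\lambda>0.21$, so it is below $0.022/0.21<1/9$. \qed

\subsection{Proof of Lemma~\ref{lem:move}}\label{ap:move}

\subsubsection{Feasibility}
Within a group the numbers $\ell_i'$ differ by a factor of at most two, so $q_i\ge1/(2h)$. Hence $p_v\le\theta$ for light $v$, and $p_v\le1-\theta$ for all $v$.

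In domain $j$, and in any domain without light sensors, we have $p_v\le x_v$, so the quota holds. In any other domain, take one light sensor and one further sensor, which is possible because $N_i\ge2$. Their values sum to at most $1$, so $p(\cN_i)\le N_i-1$.

If domain $i$ is chosen in a group, the light values of that group sum to $\ell_i/q_i\le\ell_i'/q_i$. The latter is the sum of $\ell'$ over the group. Thus $p(\cN)\le x(\cN)+R\cdot B/R^2\le(1+1/R)B$, and $\bp/(1+1/R)\in\cP$. The function $t\mapsto\Qh(t\bp)$ is concave on $[0,1]$ and vanishes at $0$. Lemma~\ref{lem:pipage} now gives the first claim.

\subsubsection{Coverage}
The product in~\eqref{eq:move} consists of a deterministic factor from the heavy sensors and independent factors from the groups.

For a heavy sensor that is not leading, $1-\pi_vp_v\le e^{-(1-\theta)\pi_vx_v}$. For a heavy leading sensor,
\[
-\log(1-\pi_vp_v)\ge\pi_vp_v\big(1+\tfrac38p_v\big)\ge\pi_vx_v\big(1+\tfrac38\delta\big).
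\]
The first step uses $\pi_v\ge3/4$. The second is clear if $p_v=x_v>\delta$. Otherwise $p_v\ge7/8$, and then $p_v(1+\frac38p_v)>1.16>1+\frac38\delta$.

Let $A_g$ and $M_g$ be the contributions of the light sensors of group $g$ to $A$ and $M$. With sums and products over the light sensors of the chosen domain, Bonferroni's inequality gives
\[
\prod_v(1-\pi_vp_v)\le1-\sum_v\pi_vp_v+\sum_{u<v}\pi_up_u\,\pi_vp_v .
\]
Every pair $u<v$ contains a sensor that is not leading, and $\sum_u\pi_up_u\le2\theta$. So the last sum is at most $2\theta\sum_{v\text{ not leading}}\pi_vp_v$. Since $\E\,p_v=x_v$ for light $v$, the factor of group $g$ has expectation at most $1-Z_g$, where $Z_g=A_g+(1-2\theta)M_g$. Finally, $1-Z_g\le e^{-Z_g-Z_g^2/2}\le e^{-Z_g-A_g^2/2}$.

Let $G$ be the number of groups, and split $A=A_{\rm h}+A_{\rm l}$ into its heavy and light parts. Multiplying the bounds and using $\sum_gA_g^2\ge A_{\rm l}^2/G$, we obtain
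\[
\E\prod_{v\in\cN}(1-\pi_vp_v)\le\exp\Big(-A-(1-2\theta)M-\tfrac38\delta A_{\rm h}-\frac{A_{\rm l}^2}{2G}\Big).
\]
Choose $A'\in[0,A_{\rm h}]$ and $A''\in[0,A_{\rm l}]$ with $A'+A''=\min\{A,1\}$. By Cauchy--Schwarz,
\[
\tfrac38\delta A_{\rm h}+\frac{A_{\rm l}^2}{2G}\ge\tfrac38\delta A'^2+\frac{A''^2}{2G}\ge\frac{\min\{A,1\}^2}{8/(3\delta)+2G}.
\]
All $\ell_i'$ lie in $[B/R^2,\,B+B/R^2]$, so there are $\mathcal O(\log R)$ classes and $G\le R/h+\mathcal O(\log R)$. Since $\theta R\ge\sqrt R$, we have $h=(1+o(1))\sqrt{\theta R}$ uniformly in $\theta$. The denominator is therefore at most $(\frac{16}3+2+o(1))\sqrt{R/\theta}$, which is below $1/\gamma$ for large $R$. \qed

\subsection{Proof of Theorem~\ref{thm:shared}}\label{ap:shared}

Compute $\bx$ by Lemma~\ref{lem:solve} with $\varepsilon=1/R$. Run Algorithm~\ref{alg:move} with $\theta=R^{-1/3}/25$, so that $\gamma=R^{-2/3}/40$. Put $\Delta=0.0045\,R^{-2/3}$ and $\alpha=1-1/e+\Delta$. We will show, for every fixed $\bx$, that
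\begin{equation}\label{eq:goal}
\E\,\Qh(\bp)\ge\alpha\,\Phi(\bx).
\end{equation}
The ratio is then at least $\alpha(1-1/R)/(1+1/R)$, which proves the theorem for large $R$.

Fix a pair $(a,b)$ and let $\boldsymbol\pi$ be the indicator vector of $a\cup b$. In domain $i$, let the leading sensor be whichever of $a_i,b_i$ has the larger value of $x$, breaking ties arbitrarily. Then $M\le A$, $x(a\cup b)=A+M$, and $x(a),x(b)\le A$. Hence
\[
\phi_{ab}\le\bar\phi:=\tfrac23\min\{1,A+M\}+\tfrac13\big(1-(1-A)_+^2\big).
\]
By Lemma~\ref{lem:move}, it suffices to prove that
\[
E:=f\big(A+(1-2\theta)M+\gamma\min\{A,1\}^2\big)-\alpha\bar\phi\ \ge0\qquad\text{whenever }0\le M\le A .
\]

If $A+M>1$, decrease $M$, and then $A$ if necessary, until $A+M=1$. This leaves $\bar\phi$ unchanged and does not increase $E$. So assume $X:=A+M\le1$. Then $(1-A)^2\ge(1-X)^2+M^2$, and
\[
\bar\phi\le X+\tfrac13X(1-X)-\tfrac13M^2 .
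\]
Since $3/5\le\alpha\le2/3$, Property~\ref{pr:chord} gives
\begin{equation}\label{eq:margin}
f(X)-\alpha\bar\phi\ge-\Delta X+\tfrac1{36}X(1-X)+\tfrac15M^2 .
\end{equation}
The argument of $f$ in $E$ is $X-2\theta M+\gamma A^2$.

Suppose that $X\le0.9$. We have $f'\le1$ on $[0,\infty)$ and $2\theta M\le\theta X$. So~\eqref{eq:margin} gives $E\ge(\frac1{360}-\Delta-\theta)X$, which is nonnegative for large $R$.

Suppose that $X>0.9$. For large $R$, the interval $[X-2\theta M,\,X+\gamma]$ lies in $[0.7,1.09]$, where $\frac13\le f'\le\frac12$. Also $A^2=(X-M)^2\ge0.81-2M$. Thus
\[
f(X-2\theta M+\gamma A^2)\ge f(X)-\theta M+\tfrac13\gamma A^2\ge f(X)+0.27\gamma-(\theta+\gamma)M .
\]
Combining this with~\eqref{eq:margin} and minimizing over $M$ yields
\[
E\ge0.27\gamma-\Delta-\tfrac54(\theta+\gamma)^2=\big(0.00675-0.0045-0.002-o(1)\big)R^{-2/3},
\]
which is positive for large $R$. Summing over all pairs with weights $w_{ab}$ proves~\eqref{eq:goal}. \qed

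\subsection{Proof of Theorem~\ref{thm:nonneg}}\label{ap:nonneg}

\subsubsection{The linear program}
All $c_v^{kl}$ are now nonnegative. Put $m_{kl}=\prod_ic^{kl}(\cN_i)^2$ and discard the index pairs with $m_{kl}=0$. For the others, rescale $c^{kl}$ to sum to one on each domain. By~\eqref{eq:factor},
\[
Q(\cS)=\sum_{k,l}m_{kl}\,Q_{kl}(\cS),\qquad Q_{kl}(\cS)=1-\prod_{i=1}^R\big(1-c^{kl}(\cS\cap\cN_i)\big)^2 .
\]
Fix $(k,l)$ and drop the superscript. In each domain draw two sensors independently from $c$, and let $\mathcal E$ be the set of all sensors drawn. Then $Q_{kl}(\cS)$ is the probability that $\mathcal E$ meets $\cS$.

Let $\pi_v=\Pr[v\in\mathcal E]=2c_v-c_v^2$, and call $v$ leading if $c_v>1/2$. This defines a profile. Set
\[
\xi=A+\tfrac{13}{14}M,\qquad \Lambda(\xi)=\min\big\{\tfrac{14}{13}\xi,\ \tfrac29+\tfrac79\xi,\ 1\big\}.
\]
Note that $\xi=\xi_{kl}(\bx)$ is linear in $\bx$.

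We claim that $Q_{kl}(\cS)\le\Lambda(\xi)$ when $\bx$ is the indicator vector of $\cS$. Clearly $Q_{kl}(\cS)\le1$, and the union bound gives $Q_{kl}(\cS)\le A+M\le\frac{14}{13}\xi$. The remaining bound is the average of $Q_{kl}(\cS)\le A+M$ and
\begin{equation}\label{eq:cut}
Q_{kl}(\cS)\le\tfrac49+\tfrac59A+\tfrac49M ,
\end{equation}
which we now prove.

If $\cS$ contains at least two leading sensors, then $A\ge3/2$ and~\eqref{eq:cut} is trivial. Otherwise, let $r=1-c_u$ if $\cS$ contains a leading sensor $u$, and let $r=1$ if it contains none. In both cases $A=1-r^2$. Let $\sigma$ be the sum of $c_v$ over the sensors of $\cS$ that are not leading. These have $\pi_v\ge\frac32c_v$, so $M\ge\frac32\sigma$. Moreover, $\prod_i(1-c(\cS\cap\cN_i))\ge(1-c(\cS))_+=(r-\sigma)_+$. The tangent to $t\mapsto t_+^2$ at $r/3$ gives
\[
1-Q_{kl}(\cS)\ge(r-\sigma)_+^2\ge\tfrac59r^2-\tfrac23r\sigma\ge\tfrac59(1-A)-\tfrac49M .
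\]
This is~\eqref{eq:cut}.

Maximizing $\sum_{k,l}m_{kl}\Lambda(\xi_{kl}(\bx))$ over $\cP$ is a linear program with at most $N+K^2$ variables. By the claim, its value is at least $Q^\star$. Let $\bx$ be an optimal solution.

\subsubsection{Rounding}
Run Algorithm~\ref{alg:move} with $\theta=1/64$, so that $\gamma=1/(64\sqrt R)$. When balls are thrown independently into bins, the occupancy numbers are negatively associated~\cite{dr}. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct occupancy numbers is at most the product of the expectations. For fixed $\bp$, the multilinear extension of $Q_{kl}$ therefore satisfies
\[
\Qh_{kl}(\bp)=1-\E_{\mathcal E}\prod_{v\in\mathcal E}(1-p_v)\ge1-\prod_{v\in\cN}(1-\pi_vp_v).
\]
Since $\frac{31}{32}-\frac{13}{14}>\frac1{25}$, Lemma~\ref{lem:move} gives
\[
\E\,\Qh_{kl}(\bp)\ge f\big(\xi+\tfrac1{25}M+\gamma\min\{A,1\}^2\big).
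\]
Let $\alpha=f(1+\gamma/4)<0.65$. We show that the right-hand side is at least $\alpha\Lambda(\xi)$.

The function $\Lambda$ has breakpoints at $\xi_0=26/35$ and at $1$. At the first, $\Lambda(\xi_0)=4/5$ and $f(\xi_0)>0.52>\alpha\Lambda(\xi_0)$. By concavity, $f(\xi)\ge\alpha\Lambda(\xi)$ on $[0,\xi_0]$.

If $\xi\ge\xi_0$, then $A\ge1/2$ or $M\ge0.24$. In either case the argument of $f$ is at least $\xi+\gamma/4$. The inequality $f(\xi+\gamma/4)\ge\alpha\Lambda(\xi)$ holds at $\xi_0$ and at $1$. It holds between these points by concavity, and beyond $1$ by monotonicity.

Summing over $(k,l)$ gives $\E\,\Qh(\bp)\ge\alpha Q^\star$. The ratio is thus at least
\[
\frac{\alpha}{1+1/R}=1-\frac1e+\frac1{256e\sqrt R}-\mathcal O(R^{-1}),
\]
and $256e<700$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{ap:hard}

We use the long-code reduction of~\cite{kkmo} with a pairwise independent test, as in~\cite{am}. Each test is placed in about $\sqrt R$ random domains.

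\subsubsection{Preliminaries}
A unique game consists of a bipartite graph on $\mathcal U\cup\mathcal V$ and a permutation $\sigma_{uv}$ of $\{1,\dots,n\}$ for each edge. A labeling satisfies the edge $uv$ if $\sigma_{uv}(\mathrm{lab}(v))=\mathrm{lab}(u)$. The conjecture states that for every $\eta>0$ there is an $n$ for which it is NP-hard to distinguish games with a labeling satisfying a fraction $1-\eta$ of the edges from games in which no labeling satisfies more than a fraction $\eta$. By a standard equivalence, the graph may be taken regular on each side; see~\cite{kr}.

For $g:\mathbb Z_q^n\to[0,1]$, let $\mathrm{Inf}_t^{\le d}(g)$ be the influence of coordinate $t$ on the part of $g$ of degree at most $d$, under the uniform measure. It is convex in $g$, it is at most $1$, and its sum over $t$ is at most $d$.

\begin{lemma}[Mossel~\cite{mossel}; see {\cite[Thm.~2.5]{am}}]\label{lem:mossel}
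Let $\cD'$ be a distribution on $\mathbb Z_q^m$ with full support and with uniform, pairwise independent coordinates. For every $\varepsilon>0$ there are $d,\tau>0$ such that the following holds for all $n$. Let $y^1,\dots,y^m\in\mathbb Z_q^n$ be the rows of a matrix whose columns are drawn independently from $\cD'$. If $g_1,\dots,g_m:\mathbb Z_q^n\to[0,1]$ satisfy $\mathrm{Inf}_t^{\le d}(g_s)<\tau$ for all $s,t$, then
\[
\Big|\E\prod_{s=1}^mg_s(y^s)-\prod_{s=1}^m\E\,g_s\Big|\le\varepsilon .
\]
\end{lemma}

For $q\ge2$ and $m=q+1$, define a distribution $\cD$ on $\mathbb Z_q^m$ as follows. With probability $1/q^2$, all coordinates are zero. Otherwise, one uniformly chosen coordinate is zero, and the others are independent uniform nonzero symbols. A given coordinate is zero with probability $\frac1{q^2}+\frac{1-1/q^2}{q+1}=\frac1q$. Two given coordinates are both zero with probability $1/q^2$. So the coordinates are uniform and pairwise independent, and every outcome contains a zero.

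Fix a small rational $\varepsilon>0$. Let $\cD'$ be the mixture of $\cD$, with weight $1-\varepsilon$, and the uniform distribution. It satisfies the assumptions of Lemma~\ref{lem:mossel}.

\subsubsection{Construction}
Take $m=\lceil\sqrt R\rceil$ and $q=m-1$. Let $d,\tau$ be given by Lemma~\ref{lem:mossel}, and take a game with $\eta<\min\{\varepsilon/m,\ \varepsilon\tau^2/(4dR)\}$. Each of the $R$ vertex classes contains a copy of $\mathcal V\times\mathbb Z_q^n$, and the budget is $B=R|\mathcal V|q^{n-1}$.

Draw a uniform $u\in\mathcal U$, independent uniform neighbors $v_1,\dots,v_m$ of $u$, a uniform sequence of distinct classes $i_1,\dots,i_m$, and strings $y^1,\dots,y^m$ as in Lemma~\ref{lem:mossel}. In class $i_s$ take the vertex $(v_s,\,y^s\circ\sigma_{uv_s})$, where $(y\circ\sigma)_t=y_{\sigma(t)}$.

For each outcome create $\lceil B/\varepsilon\rceil$ hyperedges that share its probability equally. Each consists of these $m$ vertices and, in every other class, a new vertex used by no other hyperedge. The hyperedges are distinct and polynomial in number. Any $B$ new vertices cover weight at most $\varepsilon$.

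Apply Lemma~\ref{lem:embed}. Because of the $K$ extra rows, the stated quotas allow every set of at most $B$ vertices of the hypergraph.

\subsubsection{Completeness}
Suppose that a labeling satisfies a fraction $1-\eta$ of the game. In every class select the vertices $(v,y)$ with $y_{\mathrm{lab}(v)}=0$. This selects exactly $B$ vertices. A hyperedge is covered if its $m$ game edges are satisfied and column $\mathrm{lab}(u)$ contains a zero. The covered weight is at least $1-m\eta-\varepsilon$, so $Q^\star\ge1-3\varepsilon$.

\subsubsection{Soundness}
Suppose that no labeling satisfies more than a fraction $\eta$, and let $|\cS|\le B$. Let $g_{v,i}(y)$ be the indicator that the vertex $(v,y)$ of class $i$ is not in $\cS$. Define
\[
g_{u,i}(y)=\E_{v\sim u}\,g_{v,i}(y\circ\sigma_{uv}),\qquad \mu_{u,i}=1-\E\,g_{u,i},\qquad \mu_u=\sum_{i=1}^R\mu_{u,i}.
\]
By regularity, $\E_u\,\mu_u\le B/(|\mathcal V|q^n)=R/q$.

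Call $u$ bad if $\mathrm{Inf}_t^{\le d}(g_{u,i})\ge\tau$ for some $i$ and $t$. Suppose that more than a fraction $\varepsilon$ of $\mathcal U$ is bad. Then a single class $i$ witnesses this for a fraction at least $\varepsilon/R$ of $\mathcal U$. Label each such $u$ by its influential coordinate $t$. By convexity, at least a fraction $\tau/2$ of its neighbors $v$ have $\mathrm{Inf}^{\le d}_{\sigma_{uv}^{-1}(t)}(g_{v,i})\ge\tau/2$. Each $g_{v,i}$ has at most $2d/\tau$ coordinates with that much influence. Label $v$ by a random one of them, if there is any. This satisfies an expected fraction at least $\varepsilon\tau^2/(4dR)>\eta$ of the edges, a contradiction.

If $u$ is not bad, Lemma~\ref{lem:mossel} shows that, given $u$, all $m$ drawn vertices avoid $\cS$ with probability at least
\[
\E_{i_1,\dots,i_m}\prod_{s=1}^m(1-\mu_{u,i_s})-\varepsilon\ \ge\ \Big(1-\frac{\mu_u}{R-m}\Big)_+^m-\varepsilon .
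\]
The inequality holds because the mean of $\mu_{u,i_s}$, conditioned on the earlier classes, is at most $\mu_u/(R-m)$. The right-hand side is convex and nonincreasing in $\mu_u$, so Jensen's inequality applies to its average over $u$. The bad vertices, the new vertices, and Lemma~\ref{lem:embed} each contribute a further error of at most $\varepsilon$. Hence
\[
Q^\star\le1-\Big(1-\frac{R}{(m-1)(R-m)}\Big)^m+4\varepsilon .
\]
The logarithm of the $m$th power is $-1-\frac3{2m}-\frac mR+\mathcal O(R^{-1})$, so
\[
Q^\star\le1-\frac1e+\frac5{2e\sqrt R}+\mathcal O(R^{-1})+4\varepsilon .
\]
We have $5/(2e)<1$. For large $R$ and then small $\varepsilon$, this bound is therefore less than $(1-1/e+R^{-1/2})(1-3\varepsilon)$. An algorithm with the stated ratio would distinguish the two cases. \qed

\end{document}
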